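# THE CRITICAL STEP-SIZE EXPONENT OF GENERALIZED ADAGRAD-NORM UNDER ISOTROPIC GAUSSIAN NOISE IS 1/6

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study AdaGrad-Norm with learning rate $\alpha_0S_n^{-\beta}$, $0<\beta\le 1/2$, on non-negative losses with Lipschitz gradient. Under additive isotropic Gaussian noise, the last-iterate gradient tends to zero almost surely on every such loss if and only if $\beta>1/6$. For $\beta\le1/6$ we construct a bounded $C^\infty$ loss of one variable on which, with probability as close to one as desired, the iterates climb and fall forever. The construction works for every non-zero, centered, i.i.d. additive noise with finite moments, so no such law has a smaller threshold. For Gaussian noise and $\beta>1/6$, the gradient also vanishes in every $L^p$, without coercivity, non-flatness or a Sard condition. The same threshold holds for SGD with steps $\alpha_0n^{-\beta}$.

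## 1 INTRODUCTION

Classical convergence proofs for stochastic gradient methods need square-summable steps. AdaGrad-Norm (Duchi et al., 2011; Ward et al., 2020) just misses this condition. It is the case $\beta=1/2$ of

$$S_n=S_{n-1}+|G_n|^2,\qquad \gamma_n=\alpha_0S_n^{-\beta},\qquad \theta_{n+1}=\theta_n-\gamma_nG_n, \tag{1}$$

where $G_n$ is a stochastic gradient of the loss $g$ at $\theta_n$.

The manuscript *On the Convergence of AdaGrad-Norm for Non-Convex Optimization* (Anonymous) argues that square summability can be dropped. Its reason is that one need not examine the dynamics where the gradient is small. It allows stationary points at infinity, so every bounded smooth loss is admitted, and it names Gaussian noise as a case that earlier analyses miss. If the small-gradient region could be ignored, one would expect every $\beta>0$ to work under Gaussian noise. We determine how far $\beta$ can in fact be lowered.

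**Technical Challenges.**

(1) With isotropic Gaussian noise, (1) discretizes a reversible diffusion, which has no persistent uphill current. A counterexample must be powered by discretization error, and the leading such error produces no current either.

(2) The descent inequality lets the loss rise by order $\gamma_n^2$ per step, whereas the true order is about $\gamma_n^6$. The usual expansions that reveal such cancellations need many derivatives. We have only a bounded Hessian.

(3) The learning rate depends on the whole trajectory, including the current noise.

**Contribution.**

(1) For every non-zero, centered, i.i.d. additive noise with finite moments, we show that almost sure convergence can fail when $\beta\le1/6$, on a problem satisfying all assumptions of the manuscript.

(2) For isotropic Gaussian noise and $1/6<\beta\le1/2$, we prove almost sure and $L^p$ convergence on every non-negative loss with Lipschitz gradient, in every dimension.

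(3) For this noise and $\beta=1/2$, the averaged squared gradient is $O(T^{-1/2})$, both almost surely and in expectation.

### 1.1 RELATED WORKS

Bertsekas & Tsitsiklis (2000) treat SGD on general smooth losses with square-summable steps. Li & Orabona (2019) treat a delayed form of (1) with $\beta>1/2$. Mertikopoulos et al. (2020) and Jin et al. (2025) allow more slowly decaying SGD steps, but need coercivity and enough derivatives for Sard's theorem.

The manuscript states last-iterate convergence at $\beta=1/2$ without a Sard condition. Its proof uses the assertion that $g$ has only countably many critical values, which is false in general (see Whitney, 1935). We use none of its results. Jin et al. (2024) assume coercivity, non-flatness, a weak Sard condition, and bounded stochastic gradients near critical points. The last assumption excludes Gaussian noise.

Several of our ideas have precedents.

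- Noise-driven uphill transport in an asymmetric periodic potential is the ratchet effect (Reimann, 2002).
- Katsoulakis et al. (2014) quantify the irreversibility of Euler schemes for smooth potentials.
- Corrected invariant densities appear in Talay & Tubaro (1990) and Debussche & Faou (2012).
- $L^2$ estimates against a moving Gibbs weight are standard in simulated annealing (Holley et al., 1989).
- Jiang (2026) uses losses that rise and then fall to get lower bounds for AdaGrad-Norm under infinite variance.

To our knowledge, neither side of the threshold $1/6$ was known, for (1) or for SGD.

## 2 PROBLEM SETUP AND ASSUMPTIONS

Throughout, $\alpha_0>0$, $S_0\ge0$, $\theta_1\in\mathbb R^d$ and $0<\beta\le1/2$. If $S_n=0$, no step is taken.

**Assumption 2.1.** *The loss $g:\mathbb R^d\to[0,\infty)$ has an $L$-Lipschitz gradient.*

**Assumption 2.2.** *$G_n=\nabla g(\theta_n)+\sigma\xi_n$, where $\sigma>0$ and the $\xi_n$ are i.i.d., centered, and have finite moments of all orders. Their first coordinate has variance one.*

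Any non-zero noise can be given this variance by rotation and scaling. Let $m$ be the least $j\in\{3,4,5\}$ for which the $j$-th cumulant of the first coordinate is non-zero. If there is none, as for Gaussian noise, let $m=6$.

Let $\mathcal F_n$ be generated by $\xi_1,\dots,\xi_{n-1}$. In the proofs we take $\sigma=1$, replacing $(g,S_n,\alpha_0)$ by $(g/\sigma,S_n/\sigma^2,\alpha_0\sigma^{1-2\beta})$. The positive constants $c,C$ are deterministic and may change from line to line.

## 3 THEORETICAL RESULTS

**Theorem 3.1.** *Let Assumption 2.2 hold and let $\beta\le1/m$. For every $L>0$ and $p<1$ there is a bounded $C^\infty$ loss $g$ that satisfies Assumption 2.1, has bounded gradient, depends only on the first coordinate, and has the following property. With probability at least $p$,*

$$\limsup_{n\to\infty}|\nabla g(\theta_n)|=\sigma\quad\text{and}\quad g(\theta_n)\text{ does not converge.}$$

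Thus failure is always possible for $\beta\le1/6$. It is possible up to $\beta=1/4$ for random signs, and up to $\beta=1/3$ for skewed noise. The next theorem shows that the Gaussian bound is exact.

**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold with $\xi_n\sim N(0,I_d)$, and let $1/6<\beta\le1/2$. Then almost surely $g(\theta_n)$ converges, $\nabla g(\theta_n)\to0$, and for all large $n$,*

$$\sup_{j\ge n}g(\theta_j)-g(\theta_n)\le Cn^{1/6-\beta}\ln^4n. \tag{2}$$

*Moreover, $\mathbb E\sup_ng(\theta_n)^p<\infty$ and $\mathbb E|\nabla g(\theta_n)|^p\to0$ for every $p>0$.*

**Corollary 3.3.** *In the setting of Theorem 3.2 with $\beta=1/2$, we have $\frac1T\sum_{n\le T}|\nabla g(\theta_n)|^2=O(T^{-1/2})$ almost surely and in expectation.*

For Gaussian noise, this removes the logarithms from the manuscript's Theorem 3.3 and the loss in the exponent from its Theorem 3.4.

**Remark (SGD).** Both theorems also hold for $\gamma_n=\alpha_0n^{-\beta}$. Put $S_n=dn$ in the proofs and rescale $\alpha_0$. The estimates on $S_n$ become immediate, and the finitely many steps with $L\gamma_n>1$ preserve finiteness of all moments.

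## 4 PROOF SKETCH

This section states the three main lemmas. Complete proofs are in the appendices.

### 4.1 PROOF SKETCH OF THEOREM 3.1

**Step 1: a current in a periodic potential.** Let $\zeta$ be minus the first coordinate of $\xi_1$, and let $\kappa_m$ be its $m$-th cumulant. For a smooth $2\pi$-periodic function $V$, put
$$Q_hF(u)=\mathbb EF(u-h^2V'(u)+h\zeta).$$

**Lemma 4.1.** *There are smooth periodic functions $\chi_j$ such that $F_h(u)=u+\sum_{j=0}^{m-2}h^j\chi_j(u)$ satisfies $F_0'>0$ and, uniformly in $u$,*

$$Q_hF_h-F_h=v(V)h^m+O(h^{m+1}).$$

*The constant $v(V)$ has the sign of*

$$I(V)=\frac{\kappa_m}{m!}\int_0^{2\pi}e^{-2V}(e^{2V})^{(m-1)}\,du+\frac{\mathbf 1_{m=6}}6\int_0^{2\pi}V'(V'')^2\,du .$$

*For the family $\tau V$, both $\chi_j$ and $v$ are smooth in $\tau$, and the remainder is locally uniform in $\tau$.*

**Step 2: climbing.** At step size $\gamma$, we use wells of width $\sqrt\gamma$. The current crosses about $\gamma^{m/2}$ wells per step, and it survives an upward tilt of about $\gamma^{m/2}$ per well. The total climb is therefore of order $\sum\gamma_n^m$, which diverges when $\beta\le1/m$. We insert a steep descent each time a fixed height has been gained.

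### 4.2 PROOF SKETCH OF THEOREM 3.2

**Step 1: rescaling.** We measure position and loss in units of the current step size. This gives a potential $U$ whose gradient $b=\nabla U$ is $\varepsilon$-Lipschitz. Assume $\varepsilon\le\delta^{2+\eta}$, where $\eta>0$ is fixed and $\delta$ is small enough in terms of $d$ and $\eta$. In the next two lemmas, constants depend only on $d$ and $\eta$.

Write $F=O_*(a)$ if $|F|\le CaW_C$ on $\mathbb R^d$, where

$$W_C=\exp\big(-2U+C\delta^2|U|+C\delta^{-2}|b|^2\big).$$

Call a function $e$ *admissible* if $e=O_*(\delta^4)$ and, in the sense of distributions,

$$e=\operatorname{div}K_1+\operatorname{div}\operatorname{div}K_2,\qquad K_1=O_*(\delta^5),\quad K_2=O_*(\delta^4).$$

Let $P^t(x,\cdot)=N(x-tb(x),t^2I)$. A kernel $P$ acts on densities by $\mu\mapsto\mu P$ and on functions by $f\mapsto Pf$.

**Step 2: an approximate equilibrium.** Let $B(\lambda)=\lambda/(e^\lambda-1)$. Let $\psi_0$ and $\psi_1$ be the even Schwartz functions with Fourier transforms $B(|k|^2/2)$ and $-2B'(|k|^2/2)$. Both have integral one. With $D(x,z)=U(x+z)-U(x)-b(x)\cdot z$, define

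$$w_0^t(x)=-\frac2t\int D(x,ty)\psi_0(y)\,dy,\qquad w_1^t(x)=\int\big(b(x+ty)-b(x)\big)\psi_1(y)\,dy,$$

$$\mu^t=\exp\big(-2U/t+|b|^2/2+w_0^t+b\cdot w_1^t\big).$$

**Lemma 4.2.** *If $|t-1|\le\delta^2$, then $\mu^tP^t-\mu^t$ is admissible.*

**Step 3: squaring the error.** A further correction turns the error into the divergence of a field of size about $\delta^5$. In an $L^2$ estimate such a field costs only its square. The estimate also tolerates uncertainty in the step size, which handles adaptivity. Put
$$\Omega=\{|b|\le\delta,\ |U|\le\delta^{-2}\}.$$

**Lemma 4.3.** *Let $M\le\delta^{-10}/\ln^2(1/\delta)$. Let $t_1,\dots,t_M$ satisfy $|t_k-1|\le\delta^2/2$ and $|t_{k+1}-t_k|\le2d\delta^{12}$. Let*
$$P_k(x,\cdot)=\int P^t(x,\cdot)\,\pi_k(x,dt),$$
*where $\pi_k(x,\cdot)$ is a probability measure on $[t_k-\delta^4,t_k+\delta^4]$. Suppose the functions $\nu_k\ge0$ vanish off $\Omega$ and satisfy $\nu_{k+1}\le(1+\delta^{10})\nu_kP_k$. Then*

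$$\int\nu_k^2e^{2U}\le C\int\nu_1^2e^{2U}\qquad(k\le M).$$

**Step 4: summing.** Take $\delta=n^{-1/12}$. By Lemma 4.3, the loss gains at most $O(n^{-\beta}\ln^2n)$ in $n^{5/6}/\ln^2n$ steps, as long as the gradient stays below $\delta$. A larger gradient forces a drop that exceeds this gain. The gains are summable when $\beta>1/6$.

## 5 CONCLUSION

Under isotropic Gaussian noise, power-law steps may decay much more slowly than square summability allows. The limit is summability of their sixth powers, and it is set by the dynamics where the gradient is small.

Our counterexample is non-coercive and concerns almost sure convergence only. We do not determine the threshold for mean-square convergence, and we prove no matching upper bound for non-Gaussian noise.

## REFERENCES

Anonymous. On the convergence of AdaGrad-Norm for non-convex optimization. Manuscript under double-blind review.

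D. Bertsekas and J. Tsitsiklis. Gradient convergence in gradient methods with errors. *SIAM J. Optim.*, 2000.

A. Debussche and E. Faou. Weak backward error analysis for SDEs. *SIAM J. Numer. Anal.*, 2012.

J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.

R. Holley, S. Kusuoka, and D. Stroock. Asymptotics of the spectral gap with applications to the theory of simulated annealing. *J. Funct. Anal.*, 1989.

W. Jiang. When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379, 2026.

R. Jin, X. Wang, and B. Wang. Stability and convergence analysis of AdaGrad for non-convex optimization via novel stopping time-based techniques. arXiv:2409.05023, 2024.

R. Jin, D. Cheng, H. Qiao, X. Shi, S. Liu, and B. Zhang. Stochastic gradient descent in non-convex problems: asymptotic convergence with relaxed step-size via stopping time methods. arXiv:2504.12601, 2025.

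M. Katsoulakis, Y. Pantazis, and L. Rey-Bellet. Measuring the irreversibility of numerical schemes for reversible stochastic differential equations. *ESAIM: M2AN*, 2014.

X. Li and F. Orabona. On the convergence of stochastic gradient descent with adaptive stepsizes. *AISTATS*, 2019.

P. Mertikopoulos, N. Hallak, A. Kavis, and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.

P. Reimann. Brownian motors: noisy transport far from equilibrium. *Phys. Rep.*, 2002.

D. Talay and L. Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*, 1990.

R. Ward, X. Wu, and L. Bottou. AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *JMLR*, 2020.

H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.*, 1935.

## A USEFUL LEMMAS

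We use the notation of Section 4.2, and write $H=\nabla^2U$ and $\Phi_s=e^{s\Delta/2}$.

**Lemma A.1.** *For each $C$ there is $C'$ such that, for small $\delta$,*
$$W_C(x+z)\le W_{C'}(x)e^{\delta^2|z|^2/32}.$$

*Proof.* Use the three bounds
$$|U(x+z)-U(x)|\le|b(x)||z|+\varepsilon|z|^2/2,$$
$$|b(x+z)|^2\le2|b(x)|^2+2\varepsilon^2|z|^2,$$
$$C|b||z|\le\delta^2|z|^2/64+C'\delta^{-2}|b|^2,$$
together with $\varepsilon=o(\delta^2)$. ∎

We use the following consequences without further comment. Suppose $F=O_*(a)$.

- We have $|b|F=O_*(\delta a)$, $|U|F=O_*(\delta^{-2}a)$ and $e^{C|b|^2}F=O_*(a)$.
- For $1\le j\le\delta^{-2}$ and $i\le2$, we have $\nabla^i\Phi_jF=O_*(j^{-i/2}a)$.
- A kernel bounded by $Ce^{C|b(x)|^2-|y-x|^2/8}$ maps $F$ to $O_*(a)$. This covers Gaussian densities with mean within $2|b(x)|$ of $x$ and covariance $(1+O(\delta^2))I$, and their first two $y$-derivatives.

An *odd linear form*, respectively an *odd quadratic form*, is a finite sum of terms

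$$\int H_{ij}(x+y)\,\pi(dy),\qquad\text{respectively}\qquad\int H_{ij}(x+y)H_{kl}(x+y')\,\pi(dy,dy').$$

Here each $\pi$ is a finite signed measure that has a finite first moment, does not depend on $U$, and changes sign under reflection through the origin.

**Lemma A.2.** *For smooth $U$, an odd linear form is the divergence of a field bounded by $C\varepsilon$. An odd quadratic form is the divergence of a field bounded by $C\varepsilon^2$.*

*Proof.* We have
$$F(x+y)-F(x)=\operatorname{div}\Big(y\int_0^1F(x+ry)\,dr\Big).$$
So translating $F$ by $y$ changes it by the divergence of a field of size $|y|\|F\|_\infty$. An odd measure has zero mass, which proves the first claim.

For the second, translate by $-y$ and put $v=y'-y$. By oddness it suffices to treat

$$Q_{ij,kl}=\tfrac12H_{ij}(x)\big(H_{kl}(x+v)-H_{kl}(x-v)\big)=\sum_rv_r\,\partial_{ij}U\,\partial_{klr}\bar U,$$

where $\bar U(x)=\frac12\int_{-1}^1U(x+sv)\,ds$. Up to derivatives of products of two second derivatives,

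$$\partial_{ij}U\partial_{klr}\bar U\equiv-\partial_{ijk}U\partial_{lr}\bar U\equiv\partial_{jk}U\partial_{ilr}\bar U\equiv-\partial_{jkl}U\partial_{ir}\bar U\equiv\partial_{kl}U\partial_{ijr}\bar U .$$

Hence $Q_{ij,kl}\equiv Q_{kl,ij}$, up to the divergence of a field of size $C\varepsilon^2|v|$. Translating the two products in $Q_{kl,ij}$ by $-v$ and $v$ gives $Q_{kl,ij}\equiv-Q_{ij,kl}$ in the same sense. Thus $Q_{ij,kl}\equiv0$. ∎

**Lemma A.3.** *Let $Z_i$ be $\mathcal F_{i+1}$-measurable, with $\mathbb E[e^{Z_i}\mid\mathcal F_i]\le1$ for $n\le i<n^+$, where $n^+$ is a stopping time. Let $K>0$. With probability at least $1-e^{-K}$,*
$$\sum_{i=n}^{j-1}\gamma_iZ_i\le\gamma_nK\qquad\text{for all finite }j\in[n,n^+].$$

*Proof.* By the maximal inequality for non-negative supermartingales, all partial sums of the $Z_i$ are at most $K$ with this probability. Now sum by parts, using that $\gamma_i$ is non-increasing. ∎

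## B PROOFS OF LEMMAS IN SECTION 4

### B.1 PROOF OF LEMMA 4.1

Here $b=V'$, and integrals are over one period. Taylor's formula gives
$$Q_h-\mathrm{Id}=\sum_{j=2}^mh^j\mathcal L_j+O(h^{m+1}).$$
The $\mathcal L_j$ are differential operators with periodic coefficients and no zeroth-order term, and $\mathcal L_2=\frac12\partial^2-b\partial$.

Take $F_0'=2\pi e^{2V}/\int e^{2V}$, so that $\mathcal L_2F_0=0$. For periodic $f$, the equation $\mathcal L_2\chi+f=\text{const}$ has a periodic solution for exactly one constant, and two integrations give that solution. Solving recursively yields

$$Q_hF_h-F_h=\sum_{j=3}^mv_jh^j+O(h^{m+1}), \tag{3}$$

with constants $v_j$ and with the stated smoothness in $\tau$.

To identify the $v_j$, put $q=(b^2-b')/2$, $f=1+h^2q$ and $\mu=e^{-2V}f$. Since $F_h'$ is periodic, integration by parts gives

$$\int(Q_hF_h-F_h)\mu=\int F_h'J+O(h^7),\qquad J=\sum_{j=1}^6\frac{(-\partial)^{j-1}}{j!}\Big(\mu\,\mathbb E(h\zeta-h^2b)^j\Big).$$

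Suppose first that $\zeta$ is Gaussian, and write $\mathcal D=\partial-2b$. Then $e^{2V}J=h^2J_1f+h^4J_2f+h^6J_3f+O(h^8)$, where

$$J_1f=-\tfrac12f',\qquad J_2f=-\tfrac12\mathcal D(b^2f)-\tfrac12\mathcal D^2(bf)-\tfrac18\mathcal D^3f,$$

$$J_3f=-\tfrac16\mathcal D^2(b^3f)-\tfrac14\mathcal D^3(b^2f)-\tfrac18\mathcal D^4(bf)-\tfrac1{48}\mathcal D^5f .$$

Using $\mathcal D1=-2b$ and $\mathcal D^2b=b''-6bb'+4b^3$, we find
$$J_21=-\tfrac14\mathcal Db'=q'/2,\qquad J_31=-\tfrac1{12}\mathcal D^2b''.$$
The terms of order $h^2$ and $h^4$ therefore vanish, and $e^{2V}J=h^6(J_2q+J_31)+O(h^8)$. The adjoint of $\mathcal D$ is $-\partial-2b$, so

$$\int J_2q=\int q\Big(\frac{b''}4+\frac{bb'}2\Big)=-\frac12\int bb'^2,$$

$$\int J_31=-\frac1{12}\int b''(2b'+4b^2)=\frac23\int bb'^2 .$$

For general $\zeta$, the moments of order below $m$ are Gaussian, and the $m$-th differs by $\kappa_m$. This adds $h^m\frac{\kappa_m}{m!}(-\partial)^{m-1}e^{-2V}+O(h^{m+1})$ to $J$. In all cases,
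$$J=O(h^m),\qquad\int e^{2V}J=I(V)h^m+O(h^{m+1}).$$
Comparing with (3), we get $v_j=0$ for $j<m$, and $v_m$ is a positive multiple of $I(V)$. ∎

### B.2 PROOF OF LEMMA 4.2

Replacing $U(x)$ by $U(tx)/t$ reduces the lemma to $t=1$, so we drop the superscript. By mollification and local weak-$*$ compactness of $K_1$ and $K_2$, we may assume that $U$ is smooth, with bounded derivatives of each order at least two. No constant below depends on derivatives beyond the second.

**The flux.** Let $z\sim N(0,I)$, with density $\varphi$, and let $s$ be independent and uniform on $[0,1]$. Write $b=b(x)$ and $w=w_0+b\cdot w_1$. If $p$ is the density of $P$, then

$$\mu(x-sz)\,p\big(x-sz,x+(1-s)z\big)=\varphi(z)\,e^{-2U(x)+R_1+R_2+R_3+R_4}, \tag{4}$$

where

$$\begin{aligned}
R_1&=(2s-1)z\cdot b,\\
R_2&=w_0(x-sz)-2D(x,-sz)-z\cdot(b(x-sz)-b),\\
R_3&=b\cdot w_1(x-sz),\\
R_4&=(b(x-sz)-b)\cdot w_1(x-sz).
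\end{aligned}$$

Write the increment of a test function as an integral along the jump. This gives $e:=\mu P-\mu=-\operatorname{div}J$, with

$$J=e^{-2U}\,\mathbb E\big[ze^{R_1}(e^{R_2+R_3+R_4}-1)\big].$$

Here we subtracted $\mathbb E[ze^{R_1}]$, which vanishes by the symmetry $(s,z)\mapsto(1-s,-z)$.

We have $|R_i|\le C(\delta+|b|)^i(1+|z|^2)$ and $\sum_i|R_i|\le|z||b|+C\varepsilon(1+|z|^2+|b|)$. Taylor's formula therefore gives

$$J=e^{-2U}\,\mathbb E\Big[z\Big(R_2+(R_1R_2+R_3)+\big(\tfrac12R_1^2R_2+R_1R_3+R_4+\tfrac12R_2^2\big)\Big)\Big]+O_*(\delta^5). \tag{5}$$

**Order two.** Let $\lambda=-\Delta/2$, and treat functions of $\lambda$ as Fourier multipliers. Put
$$Y=w_0-2U=-2BU,\qquad A=\int_0^1se^{-\lambda s^2}ds.$$
Then

$$w_1=-(1+2B')\nabla U,\qquad2AB=e^{-\lambda},\qquad B'=B(1-B)/\lambda-B .$$

Also $R_2=Y(x-sz)-z\cdot\nabla U(x-sz)+2U(x)-R_1$. Write $F_s=\Phi_{s^2}F$. Gaussian integration by parts in $z$ gives

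$$\begin{aligned}
\mathbb E_zR_2&=Y_s+s\Delta U_s+2U,\\
\mathbb E_z[zR_2]&=-\nabla\big(sY_s+U_s+s^2\Delta U_s+(2s-1)U\big),\\
\mathbb E_z[zz^{\top}R_2]&=(Y_s+s\Delta U_s+2U)I+\nabla^2\big(s^2Y_s+2sU_s+s^3\Delta U_s\big).
\end{aligned} \tag{6}$$

Since $U_s+s^2\Delta U_s=\partial_s(sU_s)$, we obtain
$$\mathbb E[zR_2]=\nabla(2AB-e^{-\lambda})U=0.$$

**Order three.** By (6), $\mathbb E[zR_1R_2]=b\,\Delta f_1+(\nabla^2f_2)b$, where

$$f_1=\int_0^1(2s-1)\Big(B\,\frac{e^{-\lambda s^2}-1}\lambda+se^{-\lambda s^2}\Big)ds\;U,$$

$$f_2=\int_0^1(2s-1)(-2Bs^2+2s-2\lambda s^3)e^{-\lambda s^2}ds\;U .$$

The multiplier of $f_1+f_2$ is

$$\int_0^1(2s-1)\Big[\frac B\lambda(1-2\lambda s^2)+3s-2\lambda s^3\Big]e^{-\lambda s^2}ds=\frac B\lambda(e^{-\lambda}-2A)+e^{-\lambda}-A=-A(1+2B').$$

Thus $Aw_1=\nabla(f_1+f_2)$, and so $\mathbb E[zR_3]=-\nabla^2(f_1+f_2)\,b$.

Summing over repeated indices, the $i$-th component of the order-three term of (5) is

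$$\begin{aligned}
e^{-2U}(b_i\Delta f_1-b_j\partial_{ij}f_1)={}&\partial_j\big[e^{-2U}(b_i\partial_jf_1-b_j\partial_if_1)\big]\\
&-e^{-2U}\big[(H_{ij}-2b_ib_j)\partial_jf_1-(\Delta U-2|b|^2)\partial_if_1\big].
\end{aligned} \tag{7}$$

The first term on the right is divergence-free, by antisymmetry.

Since $(1-e^{-\lambda s^2})/\lambda=\int_0^{s^2}\Phi_r\,dr$, we have $f_1=\pi*U$ for an even signed measure $\pi$ with finite moments. Its mass is $\int_0^1(2s-1)(s-s^2)\,ds=0$. Therefore
$$\nabla f_1(x)=\int\!\!\int_0^1H(x+ry)y\,dr\,\pi(dy),$$
and its components are odd linear forms.

**Order four.** Apply Taylor's formula with integral remainder to $R_2$, $w_1(x-sz)$ and $b(x-sz)-b$. Each becomes a sum of integrals of a monomial in $(z,y)$ times one Hessian entry. That entry is evaluated at $x$ plus a linear combination of $z$ and $y$, and $y$ is integrated against an even function. The monomials have degree two for $R_2$ and degree one for the other two expressions.

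Every order-four term of (5), including its factor $z$, thus has odd total degree. So these terms, and the second term of (7), are sums of expressions
$$e^{-2U}b_ib_j\Gamma_1\qquad\text{and}\qquad e^{-2U}\Gamma_2,$$
with $\Gamma_1$ an odd linear form and $\Gamma_2$ an odd quadratic form.

Now apply Lemma A.2 and the product rule, using $\nabla(e^{-2U}b_ib_j)=O_*(\delta^3)$ and $\nabla e^{-2U}=O_*(\delta)$. Each such expression equals $\operatorname{div}O_*(\delta^4)+O_*(\delta^5)$. This gives $K_1$ and $K_2$.

**The pointwise bound.** Taking $s=1$ in (4),

$$\begin{aligned}
e&=e^{-2U}\mathbb E_z\big[e^{z\cdot b}(e^{R_2+R_3+R_4}-e^w)\big]\\
&=e^{-2U}\Big(\mathbb E_zR_2-w_0+b\cdot\big(\mathbb E_z[zR_2]+(\Phi_1-1)w_1\big)\Big)+O_*(\delta^4).
\end{aligned}$$

By (6), the large bracket equals $2Z(\lambda)U+2b\cdot\nabla Z'(\lambda)U$, where $Z=B(1-e^{-\lambda})-\lambda e^{-\lambda}$. The function $Z$ vanishes identically, so $e=O_*(\delta^4)$. ∎

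### B.3 PROOF OF LEMMA 4.3

**Correcting the weight.** The density $p^t(x,y)$ of $P^t$ satisfies
$$\partial_tp^t=t\Delta_yp^t+b(x)\cdot\nabla_yp^t.$$
Integrating this from $t_k$ to $t$, and then against $\mu^{t_k}(x)\,\pi_k(x,dt)\,dx$, shows that $\mu^{t_k}(P_k-P^{t_k})$ is admissible. By Lemma 4.2, $e_k=\mu^{t_k}P_k-\mu^{t_k}$ is admissible too.

Set $e_k=0$ for $k\le0$, and define

$$N=\lfloor\delta^{-2}\rfloor,\qquad\bar\delta=\delta^5\ln(1/\delta),\qquad c_k=\sum_{j=0}^{N-1}\Phi_je_{k-1-j},\qquad\rho_k=\mu^{t_k}+c_k .$$

For $1\le j\le N$, admissibility gives $\Phi_je_i=O_*(\delta^5j^{-1/2}+\delta^4j^{-1})$. Hence $c_k=O_*(\bar\delta/\delta)$. Since $c_{k+1}=e_k+\Phi_1c_k-\Phi_Ne_{k-N}$,

$$\rho_kP_k-\rho_{k+1}=(\mu^{t_k}-\mu^{t_{k+1}})+\Phi_Ne_{k-N}+(c_kP_k-\Phi_1c_k).$$

We treat the three terms in turn.

- The first is $O_*(\delta^{10})$, because $|\partial_t\ln\mu^t|\le C(1+|U|+|b|)$.
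- The second is $\operatorname{div}(\Phi_NK_1+\operatorname{div}\Phi_NK_2)$. This field and its divergence are $O_*(\delta^5)$.
- For the third, let $q_r$ be the Gaussian density with mean $x-rtb(x)$ and covariance $(1+r(t^2-1))I$. Then $\partial_rq_r=\operatorname{div}_y\big(tb(x)q_r+\frac12(t^2-1)\nabla_yq_r\big)$. Integrating over $r\in[0,1]$ writes the term as a divergence and gains a factor $\delta$ over the size of $c_k$.

Consequently,

$$\rho_kP_k-\rho_{k+1}=\operatorname{div}J_k+O_*(\delta^{10}),\qquad J_k=O_*(\bar\delta),\quad\operatorname{div}J_k=O_*(\bar\delta). \tag{8}$$

**The $L^2$ estimate.** Let $\Omega'$ be the $\delta^{-1}$-neighborhood of $\Omega$. There $|b|\le2\delta$ and $|U|\le2\delta^{-2}$, so $W_C\asymp\rho_k\asymp e^{-2U}$. By Lemma A.1, on $\Omega$ we have
$$(\mathbf 1_{\mathbb R^d\setminus\Omega'}|\rho_k|)P_k\le Ce^{-c/\delta^2}e^{-2U}.$$

Let $f\ge0$ be bounded and compactly supported, and let it vanish off $\Omega$. Put

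$$\|f\|^2=\int f^2e^{-2U},\qquad\mathcal E=\int\!\!\int_{|u|\le1}(f(y+u)-f(y))^2e^{-2U(y)}\,du\,dy .$$

For $x\in\Omega'$, the density of $P_k(x,\cdot)$ is at least $c$ on the ball of radius two about $x$. Writing a variance as half the mean squared difference of two independent samples gives
$$\int_{\Omega'}\big(P_k(f^2)-(P_kf)^2\big)\rho_k\ge c\mathcal E.$$
With (8), this yields

$$\int_{\Omega'}(P_kf)^2\rho_k\le\int f^2\rho_{k+1}+C\delta^{10}\|f\|^2+\int f^2\operatorname{div}J_k-c\mathcal E .$$

Let $\chi$ be a smooth probability density supported in the unit ball. Then

$$\begin{aligned}
\int f^2\operatorname{div}J_k&=\int(f^2-\chi*f^2)\operatorname{div}J_k-\int(\nabla\chi*f^2)\cdot J_k\\
&\le C\bar\delta\int\!\!\int_{|u|\le1}|f^2(y+u)-f^2(y)|\,e^{-2U(y)}\,du\,dy\\
&\le C\bar\delta\big(\|f\|\sqrt{\mathcal E}+\mathcal E\big)\le c\mathcal E+C\bar\delta^2\|f\|^2 .
\end{aligned}$$

Thus $\int_\Omega(P_kf)^2\rho_k\le(1+C\bar\delta^2)\int_\Omega f^2\rho_{k+1}$. By duality,
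$$\int_\Omega\nu_{k+1}^2/\rho_{k+1}\le(1+C\bar\delta^2)\int_\Omega\nu_k^2/\rho_k.$$
Iterating, and using $M\bar\delta^2\le1$, proves the lemma. ∎

## C PROOF OF THEOREM 3.1

**The well.** Take $V'=k(\cos u+\cos2u)$. If $\kappa_m\ne0$, then $I(V)$ is a polynomial in $k$ with leading coefficient
$$\frac{\kappa_m2^{m-1}}{m!}\int_0^{2\pi}(\cos u+\cos2u)^{m-1}du\ne0.$$
Otherwise $m=6$ and $I(V)=\pi k^3/4$. In either case, fix $k$ with $I(V)\neq0$.

Reflecting the first coordinate replaces $(V(u),\zeta)$ by $(V(-u),-\zeta)$ and reverses the sign of $I$. We may therefore assume $v(V)>0$. Choose $\tau_0\in(0,1)$ and $v_0>0$ such that $v(\tau V)\ge v_0$ for $\tau\in[\tau_0,1]$.

**The loss.** Let $a>0$ be a small constant, fixed below. Put

$$r=1-\frac{m\beta}2\ge\frac12,\qquad s=\frac\beta{2r}\le\frac1m,\qquad\Lambda=\frac L{4\|V''\|_\infty},\qquad\ell(u)=\sqrt{\frac{\alpha_0}\Lambda}\Big(\frac au\Big)^s .$$

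Parametrize positive values of the first coordinate by $x=\int_0^u\ell$, and set $u=0$ for $x\le0$. For large $x$, define

$$g_0(x)=\Lambda\int_1^u\ell^2V'+\Lambda a\int_1^u\ell^m,\qquad\text{so that}\qquad g_0'(x)=\Lambda\ell\,(V'+a\ell^{m-2}).$$

The first integral converges as $u\to\infty$, by Dirichlet's test. The second diverges, since $ms\le1$. Also $g_0'\to0$ and $g_0''=\Lambda V''(u)+o(1)$.

Fix a smooth, compactly supported $\vartheta\ge0$ with $\max\vartheta=1$ and $|\vartheta'|\le L/2$. Let $z_j$ be the point at which the second term of $g_0$ equals $j\int\vartheta$. Then $z_{j+1}-z_j\to\infty$. Set

$$g'(x)=\chi(x-x_*)\,g_0'(x)-\sum_{j\ge j_0}\vartheta(x-z_j),$$

where $\chi$ is a smooth step from $0$ to $1$, and $x_*$ and $j_0$ are large. Then $|g'|\le2$, $|g''|\le L$, and $g$ is bounded. Choose the constant of integration so that $g\ge0$.

**One step.** Put $a'=a\tau_0^{-1/(2s)}>a$ and $C_0=5+\mathbb E|\xi_1|^2$. Let $u_n$ be the parameter of the first coordinate of $\theta_n$. Call a time $n\ge n_0$ *active* if $S=S_{n-1}$ and $u=u_n$ satisfy

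$$n/2\le S\le C_0n,\qquad aS^r\le u\le a'S^r .$$

Define the following functions of $(u,S)$:

$$\gamma=\alpha_0S^{-\beta},\qquad h=\frac\gamma{\ell(u)},\qquad\tau=\frac{\Lambda\ell(u)^2}\gamma=\Big(\frac{aS^r}u\Big)^{2s},\qquad Y=F_h(u)-aS^r.$$

Here $F_h$ is given by Lemma 4.1 for the potential $\tau V$. Write $Y_n=Y(u_n,S_{n-1})$.

At an active time we have $\tau\in[\tau_0,1]$, $h^2=\Lambda\gamma/\tau$ and $\ell=\tau h/\Lambda$. In particular $h^m\asymp S^{r-1}$, with constants independent of $a$. Since $r\ge1/2$, we also have $1/u=O(h^m)$ and $1/S=O(h^{2m})$.

Suppose $|\xi_n|\le n^{\beta/2}$, and let $\zeta_n$ be minus the first coordinate of $\xi_n$. Then $\gamma_n=\gamma(1+O(|G_n|^2/S))$ and $u_{n+1}-u=O(1)$. The relative change of $\ell$ over the step is $O(|u_{n+1}-u|/u)$. Hence

$$u_{n+1}=u-hg'+h\zeta_n+O\big(h^{m+1}(1+|\xi_n|^3)\big),$$

and the changes in $h$ and $\tau$ obey the same error bound. Because $\vartheta\ge0$,
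$$-hg'\ge-h^2\tau V'(u)-a\Lambda^{2-m}h^m.$$
For small $h$, the function $F_h$ is increasing and uniformly Lipschitz. Finally, $S_n^r-S^r\le S^{r-1}|G_n|^2$.

Put $D_n=(Y_{n+1}-Y_n)\mathbf 1\{|\xi_n|\le n^{\beta/2}\}$. The truncation changes expectations by less than any power of $h$. So Lemma 4.1 gives, at active times,

$$\mathbb E[D_n\mid\mathcal F_n]\ge(v_0-C_1a-o(1))h^m,$$

with $C_1$ independent of $a$. Fix $a=v_0/(2C_1)$. For large $n_0$ we conclude that

$$\mathbb E[D_n\mid\mathcal F_n]\ge cn^{r-1},\qquad\mathbb E[D_n^2\mid\mathcal F_n]\le Cn^{-\beta}. \tag{9}$$

**All steps.** Let $\mathcal M_n$ be the sum of $D_j-\mathbb E[D_j\mid\mathcal F_j]$ over active times $j<n$. Fix a small $\epsilon>0$. As $n_0\to\infty$, with probability tending to one uniformly in $\theta_1$, all $n\ge n_0$ satisfy

$$|\xi_n|\le n^{\beta/2},\qquad n/2\le S_{n-1}\le C_0n,\qquad|\mathcal M_n|\le\epsilon n^r . \tag{10}$$

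The first bound follows from the moment assumption. For the second, write $|G_n|^2=|\xi_n|^2-2g'\zeta_n+g'^2$ with $|g'|\le2$. Apply the strong law to the first term and the martingale Hájek–Rényi inequality to the second. The third bound follows from the same inequality and (9), since $\sum n^{-\beta-2r}<\infty$.

Each step has length at most $\alpha_0(2+|\xi_n|)^{1-2\beta}$. Having fixed $n_0$, we can therefore start so far to the right that, with probability at least $p$, both (10) and $u_{n_0}>a'S_{n_0-1}^r$ hold. Translating $g$ moves this starting point to the prescribed $\theta_1$. We work on this event.

Suppose there is a first time $n>n_0$ with $u_n<aS_{n-1}^r$. Let $j<n$ be the last time with $u_j>a'S_{j-1}^r$. By (10), step $j$ has length $O(j^{-\beta/2})=O(\ell(a'S_{j-1}^r))$, and $S_j^r-S_{j-1}^r=O(1)$. So
$$u_{j+1}\ge a'S_j^r-O(1).$$
It follows that the times $j+1,\dots,n-1$ are active. At these times and at time $n$, we have $Y=u-aS^r+O(1)$. By (9) and (10),

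$$O(1)\ge Y_n\ge cj^r+c\sum_{i=j+1}^{n-1}i^{r-1}-2\epsilon n^r\ge(c'-2\epsilon)n^r .$$

This is false for small $\epsilon$ and large $n_0$.

Hence the first coordinate tends to $+\infty$, with steps tending to zero. It therefore crosses the support of every late bump $\vartheta(\cdot-z_j)$ along an increasingly fine mesh. This gives $\limsup|\nabla g(\theta_n)|=1$, and the loss falls by $\int\vartheta-o(1)$ infinitely often. ∎

## D PROOF OF THEOREM 3.2

Call a sequence of events *negligible* if its probabilities are $O(n^{-K})$ for every $K$. Put

$$\delta_n=n^{-1/12},\qquad M_n=\lfloor n^{5/6}/\ln^2n\rfloor,\qquad\omega_n=\alpha_0(n/4)^{-\beta}\ln^2n .$$

Since $\beta>1/6$, we have $\omega_n=o(\delta_n^2)$. Write $g_n=g(\theta_n)$ and $b_n=\nabla g(\theta_n)$.

We have $\mathbb P(|G_i|\ge1\mid\mathcal F_i)>0.3$. By Azuma's inequality, $\{S_{n-1}<n/4\}$ is negligible. In the next two lemmas we condition on $\mathcal F_n$, assume $S:=S_{n-1}\ge n/4$, and put
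$$\gamma=\alpha_0S^{-\beta},\qquad\varepsilon=L\gamma,\qquad\delta=\delta_n.$$
For a fixed $\eta\in(0,12\beta-2)$ and large $n$, we have $\varepsilon\le\delta^{2+\eta}$.

**Lemma D.1.** *The following event is negligible: for some $k\le M_n$, we have $g_{n+k}>g_n+\omega_n$, while $|b_j|\le\delta_n$ and $g_j\ge g_n$ for all $j\in[n,n+k]$.*

*Proof.* We may assume $|b_n|\le\delta$. Put

$$U(x)=\frac{g(\theta_n+\gamma x)-g_n}\gamma,\qquad X_j=\frac{\theta_{n+j}-\theta_n}\gamma,$$

$$T_j=(S_{n+j-1}/S)^{-\beta},\qquad t_j=(1+dj/S)^{-\beta}.$$

Say that the process is *alive* at time $j$ if, for all $1\le i\le j$,

$$X_i\in\Omega,\qquad|G_{n+i-1}|\le\ln n,\qquad|S_{n+i-1}-S-di|\le n^{2/3}/\ln n .$$

While $X\in\Omega$, the quantity $|G|^2-d$ is a term in $[0,\delta^2]$ plus a martingale difference with bounded moments of every order. Also $M_n\delta^2\le n^{2/3}/\ln^2n$. By Gaussian tails and Burkholder's inequality, it is negligible that the second or third condition fails at some $i\le M_n$ with $X_0,\dots,X_{i-1}\in\Omega$.

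Outside this exception, on the event of the lemma, the process is alive at the first $k\le M_n$ with $U(X_k)>\ln^2n$. Indeed, the last step raises $U$ by at most one, so $X_k\in\Omega$.

The numbers $t_j$ satisfy the hypotheses of Lemma 4.3. If the process is alive at time $j$, then $|T_j-t_j|\le\delta^4$. Moreover,

$$X_{j+1}=X_j-T_j\Psi(G_{n+j}),\qquad\Psi(G)=(1+|G|^2/S_{n+j-1})^{-\beta}G .$$

On the ball $|G|\le\ln n$, the map $\Psi$ is injective, has Jacobian $1+O(\ln^2n/n)$, and moves points by $O(\ln^3n/n)$. Restricted to this ball, the conditional law of $X_{j+1}$ is therefore at most $1+O(\ln^4n/n)\le1+\delta^{10}$ times $P^{T_j}(X_j,\cdot)$.

Let $\nu_j$ be the density of $X_j$ on the event of being alive at time $j$. Let $\pi_j(x,\cdot)$ be the conditional law of $T_j$ given this event and $X_j=x$. Then Lemma 4.3 applies. Since $\nu_1\le2p^1(0,\cdot)$, we have $\int\nu_1^2e^{2U}\le C$.

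Each $\nu_k$ is supported in the ball of radius $n$. The Cauchy–Schwarz inequality therefore gives

$$\int_{\{U>\ln^2n\}}\nu_k\le Cn^{d/2}e^{-\ln^2n}.$$

Summing over $k\le M_n$ completes the proof. ∎

The next lemma is a quantitative form of a classical excursion argument (compare Bertsekas & Tsitsiklis, 2000).

**Lemma D.2.** *Let $n^+=\inf\{j>n:|b_j|<|b_n|/2\}$. Outside a negligible event, $|b_n|>\delta_n$ implies both of the following.*

*(a) $g_j\le g_n+\omega_n-\frac12\sum_{i=n}^{j-1}\gamma_i|b_i|^2$ for all finite $j\in[n,n^+]$.*

*(b) If $n^+<\infty$, then $g_{n^+}\le g_n-c|b_n|^2$.*

*Proof.* By smoothness,
$$g_{i+1}-g_i\le\gamma_i(Z_i-|b_i|^2/2),\qquad Z_i=-|b_i|^2/4-b_i\cdot\xi_i+\varepsilon|\xi_i|^2.$$
For $n\le i<n^+$ we have $|b_i|\ge\delta/2$. Since $\varepsilon=o(\delta^2)$,

$$\mathbb E[e^{Z_i/4}\mid\mathcal F_i]=(1-\varepsilon/2)^{-d/2}\exp\Big(-\frac{|b_i|^2}{16}+\frac{|b_i|^2}{32(1-\varepsilon/2)}\Big)\le1 .$$

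Lemma A.3 with $K=\frac14\ln^2n$ gives (a).

Next apply Lemma A.3, with $K=\ln^2n$, to $|b_n|(v\cdot\xi_i-|b_i|)$ for each of the $2d$ signed coordinate vectors $v$. With sums over $n\le i<n^+$, this gives
$$\Big|\sum\gamma_i\xi_i\Big|\le\sqrt d\,\Big(\sum\gamma_i|b_i|+\frac{\omega_n}{|b_n|}\Big).$$
Hence

$$\frac{|b_n|}{2L}\le|\theta_{n^+}-\theta_n|\le\frac{2(1+\sqrt d)}{|b_n|}\sum\gamma_i|b_i|^2+\frac{\sqrt d\,\omega_n}{|b_n|}.$$

As $\omega_n=o(\delta_n^2)$, we get $\sum\gamma_i|b_i|^2\ge c|b_n|^2$. Now (a) implies (b). ∎

**Almost sure convergence.** Let $N_*$ be the first time, beyond a large constant, from which none of the negligible events above occurs and $|\xi_n|\le\ln n$ always holds. All moments of $N_*$ are finite. We claim that

$$g_j\le g_n+3\omega_n\qquad\text{whenever }N_*\le n\le j\le n+M_n. \tag{11}$$

Suppose not. The sequence $\omega_n$ is eventually decreasing, and $M_n$ is eventually non-decreasing. So we may replace $n$ by a time in $[n,j]$ at which the loss is smallest. Then $g_i\ge g_n$ for all $i\in[n,j]$.

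Let $k\in[n,j]$ be the first time with $|b_k|>\delta_n$ or $g_k>g_n+\omega_n$. By Lemma D.1, $|b_k|>\delta_n\ge\delta_k$. A step from a point with gradient at most $\delta_n$ raises the loss by at most $\omega_n$, so $g_k\le g_n+2\omega_n$.

Lemma D.2(a), applied at time $k$, now forces $k^+<j$. Part (b) then gives
$$g_{k^+}\le g_n+2\omega_n-c\delta_n^2<g_n.$$
This is a contradiction, so (11) holds.

An interval $[n,2n]$ is covered by $O(n^{1/6}\ln^2n)$ blocks of the form in (11). Summing over dyadic intervals proves (2) for $n\ge N_*$. Since $g\ge0$, it follows that $g_n$ converges.

The inequality $|b_n|^2\le2Lg_n$ shows that the gradients are bounded along the trajectory. Hence $S_n=O(n)$ and $\sum\gamma_n=\infty$.

Suppose that $|b_n|\ge a>0$ infinitely often. At each large such time, Lemma D.2(a) forces $n^+<\infty$, and part (b) gives a drop of at least $ca^2$. This contradicts the convergence of $g_n$. Thus $b_n\to0$.

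**Moments.** Smoothness gives
$$g_{i+1}-g_i\le\gamma_i\big(\xi_i\cdot G_i-|G_i|^2+\tfrac12L\gamma_i|G_i|^2\big).$$
If $L\gamma_i\le1$, the right side is at most $|\xi_i|^2/(2L)$. Otherwise $S_i\le(\alpha_0L)^{1/\beta}$, so $\gamma_i|G_i|\le\alpha_0S_i^{1/2-\beta}\le C$. In both cases the increment is at most $C(1+|\xi_i|^2)$. Together with (2), this yields

$$\sup_ng_n\le g_1+C+C\sum_{i<N_*}(1+|\xi_i|^2).$$

The right side has finite moments of all orders, by the Cauchy–Schwarz inequality on each event $\{N_*=n\}$. Since $|b_n|^2\le2L\sup_jg_j$, dominated convergence gives $\mathbb E|b_n|^p\to0$. ∎

### D.1 PROOF OF COROLLARY 3.3

Divide the descent inequality by $\gamma_n$, sum by parts, and use $\sum_{n\le T}|G_n|^2/\sqrt{S_n}\le2\sqrt{S_T}$. This gives

$$\sum_{n\le T}|b_n|^2+\sum_{n\le T}b_n\cdot\xi_n\le\Big(\frac{\sup_ng_n}{\alpha_0}+L\alpha_0\Big)\sqrt{S_T}.$$

By Theorem 3.2, $S_T=O(T)$ almost surely and in expectation. Taking expectations and applying the Cauchy–Schwarz inequality proves the bound in expectation.

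The non-negative martingale $\exp\big(-\sum_{n\le T}b_n\cdot\xi_n-\frac12\sum_{n\le T}|b_n|^2\big)$ is almost surely bounded. Hence
$$\sum_{n\le T}b_n\cdot\xi_n\ge-\frac12\sum_{n\le T}|b_n|^2-O(1),$$
which proves the almost sure bound. ∎
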